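\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{P_{\mathrm e}}

\begin{document}

\title{Which Sets of Views Suffice in the \\ Multi-View Stochastic Block Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-view stochastic block model (MVSBM), $D$ correlated graphs on $n$ nodes share two hidden communities. Some sets of views allow exact recovery and others do not. We ask whether this pattern can be prescribed arbitrarily by choosing the correlation. The answer changes sharply at $D=\log_2 n$. Below this value every monotone pattern occurs, and the remaining sets of views can be made independent of the communities. Above it, some monotone patterns occur in no MVSBM. More generally, consider the sets of $k$ views, $2\le k\le D/2$, and let $N=\binom Dk/D$. (i) If the views may have average degree $N^{1+\gamma}\log n$, any chosen $k$-sets can be made to recover while the others learn nothing (Theorem~1). (ii) If the average degree is at most $N^{1-\gamma}/\log^6 n$, then every model in which a randomly chosen half of the $k$-sets recover also lets almost all of the other half recover (Theorem~2). The converse rests on a covering theorem for the $k$-dimensional marginals of arbitrary distributions on the Boolean cube.
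\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} stochastic block model (SBM) is the standard setting for studying when communities can be read off a network, and its exact recovery threshold is well understood~\cite{abh,mns}. Often the same nodes are observed through several graphs that depend on one another. Zhang, Ma, Zhang, Wang and Li~\cite{mvsbm} proposed the multi-view SBM (MVSBM) for this situation. Each pair of nodes carries a vector in $\{0,1\}^D$, with law $p$ inside a community and law $q$ across communities. The threshold is $nI(p,q)=2\log n$, where $I$ is the R\'enyi divergence of order $1/2$.

An analyst may hold only some of the views, because they are expensive or belong to different owners. We call a set of views a \emph{coalition}. Every MVSBM divides the coalitions into those that can recover the communities and those that cannot. For independent views, $I$ is additive, so this division is essentially a weighted majority rule. Correlated views allow more. For example, two graphs can each be pure noise while their symmetric difference reveals the communities.

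This leads to the question of the paper: \emph{which families of coalitions can be the ones that recover?} The family must be closed under adding views. Is there any other constraint? A count of parameters suggests that there is none, since $(p,q)$ has about $2^{D+1}$ parameters and there are only $2^D$ coalitions. If views could carry weights from a large alphabet, there would indeed be none: for each pair of nodes, one could distribute the bit ``same community'' among the views by a secret sharing scheme~\cite{isn}. But a view in the MVSBM is a graph, and has one bit per pair. We show that this imposes further constraints, and we find where they begin.

\subsection{Main contributions}
\begin{itemize}
\item We construct an MVSBM in which any prescribed coalitions of size $k$ recover, while all other coalitions of size at most $k$ see graphs that are independent of the communities. Average degree $N^{1+o(1)}\log n$ suffices, where $N=\binom Dk/D$ (Theorem~\ref{T1}).
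\item We prove a matching converse, with no assumption on $p$ and $q$ beyond the degree bound (Theorem~\ref{T2}). Below the critical degree, the failure is as severe as possible: if a random half of the coalitions of size $k$ recover, then almost all of them do.
\item It follows that monotonicity is the only constraint up to $(1-o(1))\log_2 n$ views, and is not the only one from $(1+o(1))\log_2 n$ views on (Corollary~\ref{C1}). For coalitions of fixed size $k$, the critical number of views is $n^{1/(k-1)+o(1)}$ (Corollary~\ref{C2}).
\item The same method determines the optimal exponent for secret sharing by independent repetition of one-bit shares (Corollary~\ref{C3}).
\end{itemize}

\subsection{Related works}
The MVSBM is a labeled SBM with alphabet $\{0,1\}^D$. Thresholds and error rates for such models are given in~\cite{jogloh,yp,xjl,adl}. Other models with several graphs are studied in~\cite{lzz,cdln,ghl}. These works fix a model and ask whether the data suffice. We ask which answers can hold simultaneously for the different marginals of one model, a question that, to our knowledge, has not been considered. Since a coalition may lie exactly at the threshold, we need a condition for recovery that is both necessary and sufficient. Mossel, Neeman and Sly~\cite{mns} found such a condition for one graph, in terms of the error at a single node. Lemma~\ref{L:crit} carries their idea over to arbitrary alphabets.

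Cover and Van Campenhout~\cite{cvc} showed that monotonicity is the only restriction on how subsets of measurements can be \emph{ordered} by classification error. An ordering can be produced by arbitrarily small differences, whereas recovery requires differences that are visible on $n$ nodes.

The closest work is on secret sharing with binary shares. It includes visual cryptography for general access structures~\cite{abds}, where the decoder is fixed, and schemes with a gap between the privacy and reconstruction thresholds~\cite{bivw,lcgsw}. Our construction uses the duality between bounded polynomials and indistinguishable distributions, as in Bogdanov, Ishai, Viola and Williamson~\cite{bivw}, together with an inequality of Defant, Masty{\l}o and P\'erez~\cite{dmp}.

Larsen and Simkin~\cite{ls} prove lower bounds for schemes with small reconstruction circuits by encoding an access structure through sampled shares. Our converse is also an encoding argument, but the decoder is unrestricted. Independent sampling would give the converse in Corollary~\ref{C1} only beyond about $1.71\log_2 n$ views. To reach the sharp constant, we round $p$ and $q$ while preserving their low-order moments exactly. Rounding under linear constraints goes back to Beck and Fiala~\cite{bf}, and Bansal~\cite{bansal} showed that it can retain the variance of independent rounding. We give a short proof of the version we need. Sparse distributions that match all low-order marginals also appear in private data release~\cite{bsv}. Our approximation has far fewer atoms than there are marginals to approximate.

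\section{Preliminaries and problem setup}
\subsection{Notations}
We write $[D]=\{1,\dots,D\}$, and $\binom{[D]}k$ for the family of its $k$-element subsets. For $y\in\{0,1\}^D$ and $T\subseteq[D]$, let $|y|=\sum_i y_i$ and $\chi_T(y)=(-1)^{\sum_{i\in T}y_i}$. The marginal of $p$ on $T$ is $p_T$. Logarithms are natural unless a base is shown. The Hellinger distance $H$ is a metric, given by
\[
H^2(p,q)=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2 .
\]
We have $I=-2\log(1-H^2/2)\ge H^2$. Also, $H^2$ is at most the $\ell_1$ distance and at most the chi-square divergence. All parameters, distributions and families may depend on $n$.

\subsection{The MVSBM and its coalitions}
\begin{definition}[\cite{mvsbm}]
Let $n$ be even and let $p,q$ be distributions on $\{0,1\}^D$. In MVSBM$(n,p,q,D)$, the label vector $\bm X$ is uniform on the vectors in $\{\pm1\}^n$ with zero sum. Given $\bm X$, the vectors $\bm A_{uv}$, $u<v$, are independent, with law $p$ if $X(u)=X(v)$ and law $q$ otherwise. View $i$ is the graph formed by the $i$-th coordinates of these vectors.
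\end{definition}

A coalition $S\subseteq[D]$ observes an MVSBM$(n,p_S,q_S,|S|)$. We say that the model has \emph{degree at most $\Delta$} if each coordinate has mean at most $\Delta/n$ under both $p$ and $q$. Here $1\le\Delta\le n$, and $\Delta=n$ imposes no restriction.

\subsection{Objectives}
Let $\Pe(p,q)$ be the minimum of $\PP(\phi(\bm A)\notin\{\bm X,-\bm X\})$ over all estimators $\phi$, which may depend on $p$ and $q$.

\begin{definition}
A family $\F$ of coalitions \emph{recovers} if $\max_{S\in\F}\Pe(p_S,q_S)\to0$ as $n\to\infty$. A coalition $S$ is \emph{blind} if $p_S=q_S$, so that its views are jointly independent of $\bm X$.
\end{definition}

A family is \emph{monotone} if it is closed under taking supersets and does not contain $\emptyset$.

\begin{definition}
An MVSBM \emph{realizes} a monotone family $\F$ if $\F$ recovers and no sequence of coalitions $S\notin\F$ has $\Pe(p_S,q_S)\to0$. Realizing $\F\subseteq\binom{[D]}k$ \emph{at level $k$} is defined in the same way, with $S$ restricted to $\binom{[D]}k$.
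\end{definition}

A property holds for \emph{almost every} $\F\subseteq\binom{[D]}k$ if, after a vanishing fraction of the families is discarded for each $n$, it holds for every sequence of remaining families.

\section{Main results and Corollaries}
\subsection{Assumptions}
Whenever a coalition size $k$ appears, we assume that $D\to\infty$ and $2\le k\le D/2$, and we put
\[
M=\binom Dk,\qquad N=\frac MD=\frac1k\binom{D-1}{k-1}.
\]
Then
\begin{equation}\label{eq:N}
N\ge\frac{D-1}2,\qquad N\ge\frac{(D/k)^{k-1}}k\ge\frac{2^{k-1}}k .
\end{equation}
Thus $N\to\infty$, and both $k$ and $\log D$ are $O(\log N)$. The number $\gamma\in(0,1)$ is an arbitrary constant. The regularity conditions of~\cite{mvsbm} are not imposed.

\subsection{Main Results}
\begin{theorem}\label{T1}
(a) Let $N^{1+\gamma}\log n\le\Delta\le n$. For every $\F\subseteq\binom{[D]}k$, there is an MVSBM of degree at most $\Delta$ in which $\F$ recovers and every other coalition of size at most $k$ is blind.

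(b) Let $\F$ be a monotone family with $m$ minimal members, and let $64m\log n\le\Delta\le n$. There is an MVSBM of degree at most $\Delta$ in which $\F$ recovers and every other coalition is blind.
\end{theorem}

The next theorem shows that the exponent of $N$ in part~(a) is optimal. In it, the model may be chosen with full knowledge of $\F$.

\begin{theorem}\label{T2}
For almost every $\F\subseteq\binom{[D]}k$, the following holds for every MVSBM of degree at most $\Delta$ in which $\F$ recovers.

(a) If $\Delta\le N^{1-\gamma}\log n$, then all but $o(M)$ of the coalitions $S$ of size $k$ satisfy
\[
nI(p_S,q_S)\ge(2-o(1))\log n .
\]

(b) If $\Delta\le N^{1-\gamma}/\log^6n$, then some family of $(1-o(1))M$ coalitions of size $k$ recovers.
\end{theorem}

Part (a) says that almost all coalitions reach the threshold of~\cite{mvsbm} to first order. Part (b) also excludes models that separate coalitions through lower-order effects at the threshold. When $N$ grows faster than every power of $\log n$, the hypothesis of (a) implies that of (b) with a smaller $\gamma$. The critical degree is then
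\[
\Delta=\left[\frac1D\binom Dk\right]^{1+o(1)} .
\]
Above it, the unwanted coalitions can be made to learn nothing. Below it, almost all of them learn the whole partition.

\subsection{Corollaries derived from Theorems~\ref{T1} and~\ref{T2}}
There is no degree restriction in the following statements.

\begin{corollary}[All coalitions]\label{C1}
If $D\le(1-\gamma)\log_2n$, every monotone family is realized by some MVSBM. If $D\ge(1+\gamma)\log_2n$, there is a monotone family that no MVSBM realizes.
\end{corollary}

\begin{corollary}[Coalitions of fixed size]\label{C2}
Fix $k\ge2$. If $D^{k-1}\le n^{1-\gamma}$, every $\F\subseteq\binom{[D]}k$ is realized at level $k$ by some MVSBM. If $D^{k-1}\ge n^{1+\gamma}$, almost every $\F$ is realized at level $k$ by none.
\end{corollary}

For example, the pairs of views that recover can form an arbitrary graph on $n^{1-\gamma}$ views, but not on $n^{1+\gamma}$ views.

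The method has a consequence outside community detection. In a \emph{memoryless scheme of length $\ell$}, a dealer draws $\ell$ independent vectors from $p$ or from $q$, according to a secret bit, and gives their $i$-th coordinates to party $i$. The scheme \emph{implements} a monotone family $\F$ if the total variation distance $\mathrm{TV}(p_S^{\otimes\ell},q_S^{\otimes\ell})$ is at least $2/3$ for $S\in\F$ and at most $1/3$ for $S\notin\F$.

\begin{corollary}[Memoryless secret sharing]\label{C3}
The least length needed to implement $\F$, maximized over monotone families $\F$ on $[D]$, is $2^{D+o(D)}$.
\end{corollary}

General schemes need at most $1.5^{D+o(D)}$ bits~\cite{an}, so memoryless schemes are exponentially worse.

\section{Proof of Theorem~\ref{T1}}
If $\F$ is empty, let $p=q$ be the point mass at the zero vector $0^D$. Otherwise we use the following construction.

\begin{lemma}\label{L:con}
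Let $\delta:\{0,1\}^D\to\mathbb R$, and write $c_T=\sum_y\delta(y)\chi_T(y)$ and $K=\sum_y|\delta(y)|$. Suppose that $c_\emptyset=0$ and $K>0$. For $\lambda\in(0,1]$, let $p$ and $q$ be given, with signs $+$ and $-$ respectively, by
\[
(1-\lambda)\mathbf 1\{y=0^D\}+\frac\lambda K\Big(|\delta(y)|\pm\frac{\delta(y)}2\Big).
\]
These are distributions under which every coordinate has mean at most $\lambda$. If $c_T=0$ for all $T\subseteq S$, then $p_S=q_S$. If $c_T=1$ for some $T\subseteq S$, then $H^2(p_S,q_S)\ge\lambda/(16K^2)$.
\end{lemma}

\begin{proof}
Both functions are nonnegative and sum to one, and each puts mass at most $\lambda$ outside $0^D$. We have $p-q=\lambda\delta/K$. The characters $\chi_T$ with $T\subseteq S$ span the functions of $y_S$, which gives the claim $p_S=q_S$.

Suppose that $c_T=1$, and let $O=\{y:\chi_T(y)=-1\}$. Then $q(O)-p(O)=\lambda/(2K)$, and $p(O),q(O)\le\lambda$. By data processing,
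\[
H^2(p_S,q_S)\ge\big(\sqrt{p(O)}-\sqrt{q(O)}\big)^2\ge\frac{(\lambda/2K)^2}{4\lambda}.\qedhere
\]
\end{proof}

Take $\lambda=\Delta/n$. The coalitions with $H^2(p_S,q_S)\ge4(\log n)/n$ form a family that recovers. This follows from the union bound of~\cite{mvsbm}, which is rederived in~\eqref{eq:easy} below. It is therefore enough to find $\delta$ with the required coefficients and with $64K^2\log n\le\Delta$.

For part (b), take $\delta=2^{-D}\sum_T\chi_T$, summed over the minimal members of $\F$. Then $c_T=1$ on those sets and $c_T=0$ on all others. By Cauchy--Schwarz and Parseval's identity, $K^2\le m$.

For part (a), we use the Bohnenblust--Hille inequality on the cube~\cite{dmp}. It states that there is an absolute constant $C$ such that every real function $f=\sum_{|T|\le k}\hat f(T)\chi_T$ satisfies
\[
\Big(\sum_T|\hat f(T)|^{\frac{2k}{k+1}}\Big)^{\frac{k+1}{2k}}\le C^{\sqrt{k\log k}}\,\|f\|_\infty .
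\]
By H\"older's inequality, the functional $f\mapsto\sum_{T\in\F}\hat f(T)$ on these functions has norm at most $M^{(k-1)/(2k)}C^{\sqrt{k\log k}}$ with respect to $\|\cdot\|_\infty$. By the Hahn--Banach theorem, it extends to all functions on the cube with the same norm. Write the extension as $f\mapsto\sum_y\delta(y)f(y)$; its norm is $K$. Then $c_T=\mathbf 1\{T\in\F\}$ for all $|T|\le k$. Since $M^{1/k}\ge D/k$ and $k=O(\log N)$,
\[
K^2\le kN\,C^{2\sqrt{k\log k}}=N^{1+o(1)} .
\]
This is at most $N^{1+\gamma}/64$ for large $n$, and Theorem~\ref{T1} follows.

\section{Proof of Theorem~\ref{T2}}
We first show that a list of $e^{o(M)}$ models approximates every model on almost all coalitions of size $k$. A random family then contains some of the weakest coalitions of each model on the list. Finally, we transfer recovery from these coalitions to the stronger ones.

\subsection{Covering the marginals}
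For an integer $1\le t\le k$, put
\[
d=1+\sum_{i\le k-t}\binom Di,\qquad r=\sum_{i<t}\binom ki .
\]

\begin{lemma}\label{L:cover}
Let $L\ge1$ be an integer and let $\lambda\in(0,1]$. There is a set $\mathcal P$ of distributions on $\{0,1\}^D$ with
\[
\log|\mathcal P|\le L\lambda D\log(2D+1)+4dD
\]
such that, for every $p$ with $\E_p|y|\le\lambda D$, some $\hat p\in\mathcal P$ satisfies
\[
\frac1M\sum_{|S|=k}H^2(p_S,\hat p_S)\le\frac{10r}L .
\]
\end{lemma}

The standard bound for $L$ independent samples has $2^k$ in place of $r$. Matching the moments up to order $k-t$ leaves only $r$ directions in which each marginal can be wrong.

\begin{proof}
Let $\Omega$ be the support of $p$. Let $V$ be the span of the function $|y|$ and the characters $\chi_T$ with $|T|\le k-t$. Then $\dim V\le d$, and $V$ contains the constants.

\emph{Step 1: the error as a Euclidean norm.} For $|S|=k$, consider the functions of $y_S$ in $L^2(p)$ that are orthogonal to every $\chi_T$ with $T\subseteq S$ and $|T|\le k-t$. Exactly $r$ subsets of $S$ have size greater than $k-t$, so this space has dimension at most $r$. Let $(f_{S,i})_i$ be an orthonormal basis of it. For $y\in\Omega$, set
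\[
\bm g_y=M^{-1/2}\big(f_{S,i}(y)\big)_{S,i},\qquad a_y=1+\|\bm g_y\|^2 .
\]
Then $\sum_yp(y)a_y\le1+r\le2r$.

Let $\tilde p$ be a distribution on $\Omega$ that gives each function in $V$ the same mean as $p$ does. Then $\tilde p_S/p_S-1$ lies in the space just described. Its inner product with $f_{S,i}$ is $\sum_y(\tilde p(y)-p(y))f_{S,i}(y)$, and its squared norm is the chi-square divergence of $\tilde p_S$ from $p_S$. Hence
\begin{equation}\label{eq:norm}
\frac1M\sum_{|S|=k}H^2(p_S,\tilde p_S)\le\Big\|\sum_y(\tilde p(y)-p(y))\bm g_y\Big\|^2 .
\end{equation}

\emph{Step 2: rounding.} Write $Lp(y)=b_y+z^0_y$, with $b_y$ an integer and $0\le z_y^0<1$. Consider the polytope of all $z\in[0,1]^\Omega$ such that $\sum_y(z_y-z_y^0)f(y)=0$ for every $f\in V$. Let $z^*$ minimize
\[
\Psi(z)=\Big\|\sum_y(z_y-z_y^0)\bm g_y\Big\|^2+2\sum_ya_yz_y(1-z_y)
\]
over this polytope. Since $z_y^0\le Lp(y)$, we have
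\begin{equation}\label{eq:psi}
\Psi(z^*)\le\Psi(z^0)\le4rL .
\end{equation}

We claim that $J=\{y:0<z_y^*<1\}$ has at most $2d$ elements. Suppose that it has more. Give $\mathbb R^J$ the inner product with squared norm $\sum_ya_yu_y^2$. The nonnegative quadratic form $\|\sum_{y\in J}u_y\bm g_y\|^2$ has trace $\sum_{y\in J}\|\bm g_y\|^2/a_y<|J|$. Thus fewer than $|J|/2$ of its eigenvalues are at least $2$. It follows that
\[
\Big\|\sum_{y\in J}u_y\bm g_y\Big\|^2<2\sum_{y\in J}a_yu_y^2
\]
for all nonzero $u$ in a subspace of dimension greater than $d$. Some such $u$ satisfies $\sum_yu_yf(y)=0$ for all $f\in V$. Then $z^*+su$ lies in the polytope for all small $|s|$, and $s\mapsto\Psi(z^*+su)$ is strictly concave. This contradicts minimality and proves the claim.

The distribution $\tilde p=(b+z^*)/L$ agrees with $p$ on $V$. By~\eqref{eq:psi}, the right side of~\eqref{eq:norm} is at most $4r/L$.

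The numbers $z_y^*$, $y\in J$, have an integer sum. We can therefore round each of them to an adjacent multiple of $1/(2d)$ without changing the sum. This turns $\tilde p$ into a distribution $\hat p$ with $\|\hat p-\tilde p\|_1\le1/L$. By the triangle inequality, the average of $H^2(p_S,\hat p_S)$ is at most $8r/L+2/L\le10r/L$.

\emph{Step 3: counting.} Let $\mathcal P$ consist of all distributions $\hat p$ obtained in this way. Each is determined by its values outside $0^D$. We have $L\hat p=\kappa+\hat z$, where $\kappa_y=\lfloor L\tilde p(y)\rfloor$ and $\hat z$ has at most $2d$ nonzero entries, all multiples of $1/(2d)$ in $[0,1]$. As $d\le2^D$ and $D\ge4$, there are at most $(2^D(2d+1))^{2d}\le e^{4dD}$ choices of $\hat z$.

Since $|y|\in V$, we have $\sum_y\kappa_y|y|\le L\lambda D$. List each nonzero $y$ exactly $\kappa_y$ times, by writing the positions of its ones and marking the last position. The result is a word of length at most $L\lambda D$ over $2D$ letters. There are at most $(2D+1)^{L\lambda D}$ such words.
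\end{proof}

\begin{lemma}\label{L:t}
For every constant $\alpha>0$, one can choose $t$ so that $d=o(N)$ and, for large $D$, $r\le N^\alpha$.
\end{lemma}

\begin{proof}
If $2^k\le N^\alpha$, take $t=k$. Then $d=2$ and $r\le2^k$.

In the remaining case $k\to\infty$, and~\eqref{eq:N} gives $(D/k)^{k-1}\le k2^{k/\alpha}$. Thus $D=O(k)$. Fix $\tau\in(0,1/2)$ whose binary entropy is at most $\alpha/2$ bits, and take $t=\lceil\tau k\rceil$. Then $r\le2^{\alpha k/2}\le N^\alpha$ for large $k$, by~\eqref{eq:N}. Since $D\ge2k$,
\[
\frac1M\binom D{k-t}=\prod_{i=0}^{t-1}\frac{k-i}{D-k+i+1}\le e^{-t(t-1)/(2k)} .
\]
Hence $d\le1+kDNe^{-t(t-1)/(2k)}=o(N)$.
\end{proof}

\subsection{A random family contains a weak coalition}
In the next lemma, $\sigma$ should be read as a measure of how hard it is to tell two distributions apart.

\begin{lemma}\label{L:comp}
There is $\eta=o(1)$, depending only on $D,k,\gamma$, for which the following holds when $D$ is large. Let $\lambda,\varepsilon\in(0,1]$ satisfy $\lambda\le\varepsilon^2N^{1-\gamma}$. Let $\sigma$ be any real function of a pair of distributions on $\{0,1\}^k$. Then all but a fraction $e^{-\sqrt M}$ of the families $\F\subseteq\binom{[D]}k$ have the following property.

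For all $p,q$ with coordinate means at most $\lambda$, there are distributions $\hat p,\hat q$, a family $\G\subseteq\binom{[D]}k$ with $|\G|\ge(1-18\eta)M$, and a coalition $S_0\in\F\cap\G$, such that every $S\in\G$ satisfies
\begin{align}
H(p_S,\hat p_S)+H(q_S,\hat q_S)&\le\eta\varepsilon,\label{eq:close}\\
\sigma(\hat p_S,\hat q_S)&\le\sigma(\hat p_{S_0},\hat q_{S_0}).\label{eq:order}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{L:t} with $\alpha=\gamma/4$, and Lemma~\ref{L:cover} with $L=\lceil N^{\gamma/2}/\varepsilon^2\rceil$. Then
\[
\frac{\log|\mathcal P\times\mathcal P|}M\le4N^{-\gamma/2}\log(2D+1)+\frac{8d}N=o(1).
\]
Choose $\eta=o(1)$ larger than this bound, and such that $\eta^3\ge40N^{-\gamma/4}$ and $\eta\ge M^{-1/2}$.

Put $w=\lceil16\eta M\rceil$, which is at most $M$ for large $D$. For each $(\hat p,\hat q)\in\mathcal P\times\mathcal P$, let $W(\hat p,\hat q)$ consist of $w$ coalitions of size $k$ with the largest values of $\sigma(\hat p_S,\hat q_S)$, ties being broken in a fixed order. For a uniformly random $\F$, Hoeffding's inequality gives
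\[
\PP\big(|\F\cap W(\hat p,\hat q)|\le w/4\big)\le e^{-w/8}\le e^{-2\eta M}.
\]
By a union bound, except with probability $e^{-\eta M}\le e^{-\sqrt M}$, every one of the sets $W(\hat p,\hat q)$ contains more than $4\eta M$ members of $\F$. Fix such an $\F$.

Given $p,q$, take $\hat p,\hat q$ from Lemma~\ref{L:cover}. The mean square over $S$ of the left side of~\eqref{eq:close} is at most $40r/L\le\eta^3\varepsilon^2$. By Markov's inequality, \eqref{eq:close} fails for at most $\eta M$ coalitions. So it holds for some $S_0\in\F\cap W(\hat p,\hat q)$. Let $\G$ consist of $S_0$ and all coalitions of size $k$ outside $W(\hat p,\hat q)$ that satisfy~\eqref{eq:close}. Then~\eqref{eq:order} holds, and $|\G|\ge M-w-\eta M\ge(1-18\eta)M$.
\end{proof}

\subsection{Transferring recovery}
For distributions $p,q$ on any finite alphabet, let $\nu=n/2-1$, $P=p^{\otimes\nu}\otimes q^{\otimes\nu}$ and $Q=q^{\otimes\nu}\otimes p^{\otimes\nu}$. Define
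\[
\beta(p,q)=\sum_\omega\min\{P(\omega),Q(\omega)\}.
\]
This is twice the least error probability for classifying one node from its connections to $\nu$ known nodes of each community. The next two lemmas are proved in Section~\ref{sec:rest}. In both, the alphabet may depend on $n$.

\begin{lemma}\label{L:stab}
There is an absolute constant $n_0$ such that, if $n\ge n_0$ and $H(p,\hat p)+H(q,\hat q)\le n^{-1/2}\log^{-3}n$, then
\[
n\beta(p,q)\le2n\beta(\hat p,\hat q)+2/n .
\]
\end{lemma}

\begin{lemma}\label{L:crit}
We have $\Pe(p,q)\to0$ if and only if $n\beta(p,q)\to0$. In that case $nH^2(p,q)\ge(2-o(1))\log n$.
\end{lemma}

For part (a) of Theorem~\ref{T2}, apply Lemma~\ref{L:comp} with $\lambda=\Delta/n$, $\varepsilon^2=(\log n)/n$ and $\sigma=-H$. For every $S\in\G$, the triangle inequality gives
\[
H(p_S,q_S)\ge H(p_{S_0},q_{S_0})-2\eta\varepsilon\ge(\sqrt2-o(1))\varepsilon .
\]
The last step uses Lemma~\ref{L:crit}, which applies because $S_0\in\F$ and $\F$ recovers. Since $I\ge H^2$, part (a) follows.

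For part (b), apply Lemma~\ref{L:comp} with $\lambda=\Delta/n$, $\varepsilon=n^{-1/2}\log^{-3}n$ and $\sigma=\beta$. For every $S\in\G$, we use Lemma~\ref{L:stab}, then~\eqref{eq:order}, and then Lemma~\ref{L:stab} with the two pairs exchanged:
\begin{align*}
n\beta(p_S,q_S)&\le2n\beta(\hat p_{S_0},\hat q_{S_0})+2/n\\
&\le4n\beta(p_{S_0},q_{S_0})+6/n .
\end{align*}
The right side tends to zero by Lemma~\ref{L:crit}. Now apply the other direction of that lemma to the member of $\G$ with the largest $\Pe$. It shows that $\G$ recovers, which proves Theorem~\ref{T2}.

\section{Proof of Corollaries and Lemmas~\ref{L:stab} and~\ref{L:crit}}\label{sec:rest}
\subsection{Proof of the Corollaries}
We use two simple facts. A blind coalition has $\Pe\to1$. Also, almost every $\F\subseteq\binom{[D]}k$ has at most $2M/3$ members.

\subsubsection{Proof of Corollary~\ref{C1}}
If $D\le(1-\gamma)\log_2n$, then $m\le2^D\le n^{1-\gamma}$, and Theorem~\ref{T1}(b) applies with $\Delta=n$.

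If $D\ge(1+\gamma)\log_2n$, take $k=\lfloor D/2\rfloor$. Then $N\ge2^D/(D^2+D)\ge n^{1+\gamma/2}$ for large $n$. So Theorem~\ref{T2}(b) applies with $\Delta=n$ and with $\gamma/4$ in place of $\gamma$. Choose $\F_0\subseteq\binom{[D]}k$ that satisfies its conclusion and has at most $2M/3$ members. Let $\F$ consist of all supersets of members of $\F_0$. If $\F$ recovers, then so does a family of $(1-o(1))M$ coalitions of size $k$. Some of these lie outside $\F$.

\subsubsection{Proof of Corollary~\ref{C2}}
For fixed $k$ we have $N=\Theta(D^{k-1})$. Apply Theorems~\ref{T1}(a) and~\ref{T2}(b) with $\Delta=n$ and with $\gamma/4$ in place of $\gamma$.

\subsubsection{Proof of Corollary~\ref{C3}}
Use the construction for Theorem~\ref{T1}(b) with $\lambda=1$. Coalitions outside $\F$ have $p_S=q_S$, and those in $\F$ have $H^2\ge2^{-D}/16$. Since $1-\mathrm{TV}(p_S^{\otimes\ell},q_S^{\otimes\ell})\le(1-H^2/2)^\ell$, length $64\cdot2^D$ suffices.

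For the lower bound, take $k=\lfloor D/2\rfloor$, $\lambda=1$ and $\varepsilon^2=N^{\gamma-1}$. For each $\ell\le N^{1-\gamma}$, apply Lemma~\ref{L:comp} with $\sigma(p',q')=-\mathrm{TV}(p'^{\otimes\ell},q'^{\otimes\ell})$. As $Ne^{-\sqrt M}\to0$, one family $\F_0$ with at most $2M/3$ members has the stated property for all these $\ell$. The total variation distance between $\ell$-fold products is at most $\sqrt\ell$ times the Hellinger distance between their factors. Hence, if a scheme has distance at least $2/3$ on $\F_0$, it has distance at least $2/3-2\eta>1/3$ on all of $\G$. It therefore does not implement the monotone family generated by $\F_0$. Since $N=2^{D+o(D)}$ and $\gamma$ is arbitrary, the corollary follows.

\subsection{Proof of Lemma~\ref{L:stab}}
Write $h=H^2(p,q)$, $\rho=1-h/2$ and $\beta=\beta(p,q)$. Hats denote the corresponding quantities for $(\hat p,\hat q)$. Let
\[
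\varphi(s)=\sum_yp(y)^{1/2+is}q(y)^{1/2-is},
\]
where terms with $p(y)q(y)=0$ are zero. Let $\mu$ be the Cauchy law with density $2/(\pi(1+4s^2))$. Its characteristic function is $e^{-|x|/2}$, so $\min\{a,b\}=\int a^{1/2+is}b^{1/2-is}\mu(ds)$. Summing this identity over the product alphabet gives
\begin{equation}\label{eq:fourier}
\beta=\int|\varphi(s)|^{n-2}\,\mu(ds),\qquad|\varphi(s)|\le\rho .
\end{equation}

Put $\zeta=1+2is$ and $\psi(a,b)=\frac\zeta2a^2+\frac{\bar\zeta}2b^2-a^\zeta b^{\bar\zeta}$. Then $1-\varphi(s)=\sum_y\psi(\sqrt{p(y)},\sqrt{q(y)})$. For $a,b>0$,
\[
|\partial_a\psi|=|\zeta|\,|a^{\bar\zeta}-b^{\bar\zeta}|\le|\zeta|^2|a-b|,
\]
and the same bound holds for $\partial_b\psi$. Integrate along the segment from $(\sqrt p,\sqrt q)$ to $(\sqrt{\hat p},\sqrt{\hat q})$ and apply Cauchy--Schwarz. Zero entries are covered by continuity. The result is
\begin{multline}\label{eq:lip}
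|\varphi(s)-\hat\varphi(s)|\le(1+4s^2)\,\frac{\sqrt h+\sqrt{\hat h}}2\\
\times\big(H(p,\hat p)+H(q,\hat q)\big).
\end{multline}
This holds for any two pairs. The choice $\hat p=\hat q=p$ yields
\begin{equation}\label{eq:low}
|\varphi(s)|\ge\rho-2s^2h .
\end{equation}

For large $n$ and an absolute constant $c>0$, we obtain
\begin{align}
h\ge4(\log n)/n&\ \Longrightarrow\ n\beta\le2/n,\label{eq:big}\\
h\le4(\log n)/n&\ \Longrightarrow\ \beta\ge c\rho^{n-2}/\sqrt{\log n}.\label{eq:small}
\end{align}
The first follows from~\eqref{eq:fourier} and $\rho\le n^{-2/n}$. For the second, restrict the integral to $|s|\le1/\sqrt{\log n}$, where $|\varphi(s)|\ge\rho-8/n$ by~\eqref{eq:low}.

To prove the lemma, we may assume $h\le4(\log n)/n$, by~\eqref{eq:big}. Then $\hat h\le9(\log n)/n$. For $|s|\le\log n$, \eqref{eq:lip} and~\eqref{eq:low} give $|\varphi-\hat\varphi|=O(1/(n\sqrt{\log n}))$ and $|\varphi|\ge1/2$. Thus $|\hat\varphi|^{n-2}\ge(1-o(1))|\varphi|^{n-2}$ on this range. The range $|s|>\log n$ contributes at most $\rho^{n-2}/\log n$ to $\beta$, which is $o(\beta)$ by~\eqref{eq:small}. Hence $\hat\beta\ge(1-o(1))\beta$, uniformly in the four distributions. This proves Lemma~\ref{L:stab}.

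\subsection{Proof of Lemma~\ref{L:crit}}
By symmetry, we may fix the true communities $C_+$ and $C_-$. Let $R_{uv}$ equal $q(\bm A_{uv})/p(\bm A_{uv})$ if $u,v$ are in the same community, and $p(\bm A_{uv})/q(\bm A_{uv})$ otherwise. These variables are independent and almost surely finite, with $\E R_{uv}\le1$ and $\E\sqrt{R_{uv}}=\rho$. A product $R$ of $j$ of them satisfies $\E(1-\sqrt R)^2\le2-2\rho^j\le jh$. Therefore
\begin{equation}\label{eq:R}
\PP(R<1/4)\le4jh,\qquad\E[R\,\mathbf 1\{R>4\}]\le4jh .
\end{equation}

Flipping the labels in a set $J$ of nodes multiplies the likelihood by
\[
\Lambda_J=\prod_{u\in J,\,v\notin J}R_{uv}.
\]
Maximum likelihood fails only if $\Lambda_J\ge1$ for some $J$ with $2\le|J|\le n/2$. Markov's inequality for $\sqrt{\Lambda_J}$ gives $\PP(\Lambda_J\ge1)\le\rho^{|J|(n-|J|)}$. If $h\ge4(\log n)/n$, then $\rho\le n^{-2/n}$, and splitting the union bound at $|J|=n/4$ gives
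\begin{equation}\label{eq:easy}
\Pe\le\sum_{j\ge2}n^{-j/2}+2^nn^{-n/4}\to0 .
\end{equation}
Together with~\eqref{eq:big}, this settles that case. By passing to subsequences, we may assume from now on that $h\le4(\log n)/n$.

Write $\Lambda_v=\Lambda_{\{v\}}$, and let $\Lambda_v^u$ be the same product without the factor $R_{uv}$. If $u$ and $v$ lie in different communities, then $\Lambda_v^u$ is distributed as $Q/P$ under $P$. In that case $\E\min\{1,\Lambda_v^u\}=\beta$. Also $\PP(\Lambda_v^u\ge1)\ge\beta/2$, because a permutation of coordinates exchanges $P$ and $Q$. Jensen's inequality, applied to the missing factor, gives $\E\min\{1,\Lambda_v\}\le\beta$. With~\eqref{eq:R}, it follows that the event $B_v=\{\Lambda_v\ge1/4\}$ satisfies
\begin{equation}\label{eq:B}
\beta/4\le\PP(B_v)\le4\beta
\end{equation}
for large $n$. Moreover, $\min\{1,ab\}\ge\min\{1,a\}\min\{1,b\}$ and $\E\min\{1,R_{uv}\}\to1$. So for all $u\ne v$ and large $n$,
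\begin{equation}\label{eq:omit}
\E\min\{1,\Lambda_v^u\}\le2\beta .
\end{equation}

\subsubsection{Sufficiency}
Suppose that $n\beta\to0$. By~\eqref{eq:small}, $n\rho^n\le\sqrt{\log n}$ for large $n$. Since $\rho^n=e^{-nh/2-o(1)}$, this gives $nh\ge(2-o(1))\log n$, the last claim of the lemma.

Let $\Gamma_J$ be the product of the $R_{uv}$ over the pairs inside $J$. It is independent of $\Lambda_J$, and
\[
\prod_{v\in J}\Lambda_v=\Lambda_J\Gamma_J^2 .
\]
If no $B_v$ occurs, $|J|\ge2$ and $\Lambda_J\ge1$, then $\Gamma_J<1/4$. By~\eqref{eq:R} and~\eqref{eq:B},
\[
\Pe\le4n\beta+2h\sum_{j=2}^{n/2}j^2\binom nj\rho^{j(n-j)} .
\]
The $j$-th summand is at most $(4n^{j/n}\sqrt{\log n})^j/j!$. The terms with $j\le n/\log n$ sum to at most $\exp(4e\sqrt{\log n})=n^{o(1)}$. Each remaining term is at most $(4en^{-1/2}\log^{3/2}n)^j$, so these sum to $o(1)$. Hence $\Pe\le4n\beta+n^{-1+o(1)}\to0$.

\subsubsection{Necessity}
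Suppose that $n\beta\ge\theta$ along a subsequence, for a constant $\theta\in(0,1]$. We first reduce to the case $n\beta=\theta$. Add two new letters. Mix $p$ with the point mass at the first, and $q$ with the point mass at the second, giving the point masses weight $\xi$. This multiplies $\beta$ by $(1-\xi)^{n-2}$. It cannot increase $\Pe$, since replacing the new letters by fresh samples from $p$ and $q$, respectively, restores the original model. Choose $\xi$ so that $n\beta=\theta$, and work with the new pair. By~\eqref{eq:big} we still have $h\le4(\log n)/n$, so the estimates above remain valid. By~\eqref{eq:small}, $\rho^{n-2}=O(\sqrt{\log n}/n)$.

For $u\ne v$, the variables $\Lambda_u^v$, $\Lambda_v^u$ and $R_{uv}$ are independent. From~\eqref{eq:omit},
\[
\PP(B_u\cap B_v\cap\{R_{uv}\le4\})\le(32\beta)^2 .
\]
Given $R_{uv}$, each of $B_u$ and $B_v$ has probability at most $2\sqrt{R_{uv}}\,\rho^{n-2}$. So~\eqref{eq:R} gives
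\begin{equation}\label{eq:joint}
\PP(B_u\cap B_v\cap\{R_{uv}>4\})\le16h\rho^{2n-4}=o(n^{-2}).
\end{equation}

Let $Y$ count the nodes $v\in C_+$ for which $B_v$ occurs. Then $\E Y\ge\theta/8$ and $\E Y^2\le2\theta+256\theta^2+o(1)$. Thus $\PP(Y>0)\ge(\E Y)^2/\E Y^2\ge c'\theta$ for an absolute constant $c'>0$ and large $n$. The same holds for $C_-$. Both events are increasing in the independent variables $R_{uv}$, so they are positively correlated by Harris's inequality~\cite{harris}.

Combining this with~\eqref{eq:joint}, with probability at least $(c'\theta)^2-o(1)$ there are $u\in C_+$ and $v\in C_-$ such that $B_u$ and $B_v$ occur and $R_{uv}\le4$. Since $\Lambda_u\Lambda_v=\Lambda_{\{u,v\}}R_{uv}^2$, we then have $\Lambda_{\{u,v\}}\ge1/256$. Exchanging $u$ and $v$ gives another balanced partition. So on this event, the posterior distribution $\pi$ on partitions gives the true partition mass at most $256/257$. Finally, the expected posterior mass of the wrong partitions is
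\[
\E\Big[1-\sum_x\pi(x)^2\Big]\le2\,\E\big[1-\max_x\pi(x)\big]=2\Pe .
\]
Hence $\Pe$ is bounded away from zero along the subsequence. This proves Lemma~\ref{L:crit}.

\section{Conclusion}
We asked how freely the correlation between views can decide which coalitions recover the communities. Up to about $\log_2n$ views, every monotone pattern is possible, and beyond that number some are not. For coalitions of size $k\le D/2$, an arbitrary pattern requires degree about $\binom Dk/D$. At smaller degrees, recovery by a random half of these coalitions forces recovery by almost all of them.

Two questions remain open. Our covering argument uses $k\le D/2$, and we do not know the critical degree for larger coalitions. Also, for polylogarithmic degrees, we do not know whether the conclusion of Theorem~\ref{T2}(b) holds under the weaker hypothesis of Theorem~\ref{T2}(a).

\end{document}
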